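# HEREDITARY PERSISTENCE AND BOUNDED VARIATION OF LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local minimizer may survive all small changes in a problem and yet be impossible to follow along a curve of finite length when the data move smoothly. We determine exactly when it can be followed, for problems whose data range over a compact convex set and which are semialgebraic, or definable in a polynomially bounded o-minimal structure. The necessary and sufficient condition is that the minimizer lie on a lower semicontinuous family of local minimizers. In that case one rule, depending only on the current data and a random vector drawn once, selects exact local minimizers with finite expected variation along every sufficiently smooth local perturbation, with any number of parameters. We deduce that a local minimizer of a $C^\infty$ nonlinear program continues to a selection of bounded variation whenever the unperturbed problem satisfies the Mangasarian–Fromovitz condition and its Fritz John equations have finite multiplicity there.

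AMS Subject Classification: 90C31, 49J53, 26A45, 14P10

Key Words: Nonlinear programming, local minimizers, persistence, epi-continuity, selections, bounded variation.

## SIGNIFICANCE AND EXPLANATION

When an optimization problem evolves in time, moving from one solution to the next usually has a cost. Knowing that a nearby solution always exists does not bound that cost, since the solution may jump back and forth infinitely often. For a large class of models this paper gives an exact test for whether the total movement can be kept finite, and a rule that keeps it finite whenever the test is passed.

## 1. Introduction.

Suppose that the data of an optimization problem vary smoothly and that a local minimizer of the initial problem is known. One wants to know whether local minimizers continue to exist nearby, and whether they can be chosen to depend reasonably on the data. Robinson [17] answered the first question in great generality: under a local epi-continuity hypothesis, a compact complete local minimizing (CLM) set persists. His conclusion controls the perturbed minimizers at the base value of the parameter, but not their total movement over a range of values.

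Information about that movement has mostly come from nondegeneracy. Strong regularity [16] gives a Lipschitzian solution, and strong stability [11] a continuous one. For generic one-parameter families there is a theory of paths and jumps [9]. In degenerate problems, local minimizers split, merge and disappear, and a continuous choice need not exist. Bounded variation is then the natural property to ask for. The known selection theorems do not supply it, since they require convex values [12], or a multifunction of bounded variation in the Hausdorff metric [2]. The closest result is that of Parusiński and Rainer [14], who proved by resolution of singularities that the complex roots of a smooth family of monic polynomials can be chosen with bounded variation. Roots, unlike local minimizers, never disappear.

Here we solve the selection problem for every semialgebraic multifunction on a compact convex set, and more generally for every one definable in a polynomially bounded o-minimal structure. The values need not be convex, closed or continuous. Theorem 4.1 says that a solution can be followed with finite length along all smooth paths of data if and only if it is *hereditarily persistent*: it persists, it can be continued by solutions that themselves persist, and so on. Only finitely many of these steps matter. When the condition holds, a single randomized rule works for all sufficiently smooth local perturbations.

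Combined with [17], this applies to epi-continuous definable problems whose local minimizers are strict. It also gives a result for general $C^\infty$ programs, Theorem 5.3, whose hypotheses concern only the unperturbed problem.

The main construction is a penalty on the solution set that makes the optimal value of every small linear tilt continuous in the data. Minimizers of the penalized problem are subgradients of a convex function of the tilt, and this lets us estimate their variation on average. Random tilts are used to limit switching in online optimization [10]. The iteration defining hereditary persistence is a Glaeser refinement, as in [1] and [6].

Section 2 introduces hereditary persistence and proves its necessity. Section 3 constructs the penalty and estimates the variation. Section 4 contains the main theorem and examples, and Section 5 treats smooth nonlinear programs.

## 2. Hereditary persistence.

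We fix a polynomially bounded o-minimal structure on the real field and call its sets and maps *definable*. The reader may take this word to mean "semialgebraic"; globally subanalytic sets are another example. We use the following facts from [4] and [5].

- **(D1)** First-order formulas in definable sets describe definable sets. These are finite unions of cells, and hence are Borel sets. A definable multifunction with nonempty values has a definable selection.
- **(D2)** If $S\neq\emptyset$ is definable, then $\dim \operatorname{cl} S=\dim S$ and $\dim(\operatorname{cl}S\setminus S)<\dim S$. The discontinuities of a definable function on $S$ form a set of dimension less than $\dim S$.
- **(D3)** For a definable family of continuous functions on $\mathbb R$, there is a uniform bound on the number of intervals needed to split a member into monotone pieces.
- **(D4)** A continuous definable real function on a closed definable subset of a definable set has a continuous definable extension to that set.
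- **(D5)** A continuous definable function on a compact set is Hölder continuous.

Throughout, $A\subset\mathbb R^N$ is a nonempty compact definable set of data. For a multifunction $F$ from $A$ to $\mathbb R^n$, put
$$d_F(a,x):=\min\{1,\operatorname{dist}(x,F(a))\},$$
with value $1$ if $F(a)=\emptyset$. We call $F$ *lower semicontinuous* (lsc) at $a$ if $d_F(b,x)\to0$ as $b\to a$, for each $x\in F(a)$. In all such limits $b$ ranges over $A$, and $b=a$ is allowed.

The first lemma is a simple form of the generic continuity theorem of [3].

**LEMMA 2.1:** *Let $F$ be a definable multifunction on a nonempty compact definable set $B$. There is a compact definable $B'\subset B$, with $\dim B'<\dim B$, such that $d_F$ is continuous relative to $B\times\mathbb R^n$ at each point of $(B\setminus B')\times\mathbb R^n$.*

PROOF: Let $D$ be the definable set of $a\in B$ for which continuity fails at some $(a,x)$. Since $d_F$ is 1-Lipschitzian in $x$, the set $D$ is the union over $x\in\mathbb Q^n$ of the discontinuity sets of $d_F(\cdot,x)$. Each of these has dimension less than $\dim B$. By Baire's theorem they cannot cover a cell of dimension $\dim B$, so $\dim D<\dim B$. Take $B'=\operatorname{cl}D$. ∎

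**DEFINITION 2.2:** Put $F_0:=F$ and
$$F_{j+1}(a):=\{x\in F(a)\mid d_{F_j}(b,x)\to0\text{ as }b\to a\}.$$
The points of $F_1(a)$ are *persistent* at $a$. Those of $F_*(a):=\bigcap_jF_j(a)$ are *hereditarily persistent* at $a$.

By induction $F_{j+1}\subset F_j$, and every lsc multifunction contained in $F$ is contained in each $F_j$.

**PROPOSITION 2.3:** *If $F$ is definable and $d=\dim A$, then $F_*=F_d$. This multifunction is definable, and it is the largest lsc multifunction contained in $F$.*

PROOF: Each $F_j$ is definable. We find compact definable sets $B_j$, of dimension less than $d-j$, such that $F_j$ is lsc at every point outside $B_j$. Lemma 2.1 provides $B_0$.

Given $B_j$, note that $F_{j+1}=F_j$ on the relatively open set $A\setminus B_j$, so $F_{j+1}$ is lsc there. If $B_j$ is empty, let $B_{j+1}$ be empty. Otherwise obtain $B_{j+1}$ by applying Lemma 2.1 to $F_{j+1}$ on $B_j$. Let $a\in B_j\setminus B_{j+1}$ and $x\in F_{j+1}(a)$. If $b\to a$ within $B_j$, then $d_{F_{j+1}}(b,x)\to0$ by continuity. If $b\to a$ outside $B_j$, then $d_{F_{j+1}}(b,x)=d_{F_j}(b,x)\to0$ by Definition 2.2. Thus $F_{j+1}$ is lsc at $a$.

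Since $B_d=\emptyset$, the multifunction $F_d$ is lsc, and so it is contained in every $F_j$. ∎

We next show that smooth paths detect each step of the iteration. Let $K\subset[0,1]$ be the middle-thirds Cantor set. A *loop at $a$* is a $C^\infty$ map $\gamma:\mathbb R\to A$ that equals $a$ outside $(0,1)$. Definability plays no part in the next result.

**PROPOSITION 2.4:** *Let $A$ be convex. For any $a\in A$, integers $j,k\ge0$, and $\varepsilon>0$, there is a loop $\gamma$ at $a$, within $\varepsilon$ of the constant loop in the $C^k$ norm and equal to $a$ on $K$, with the following property. Suppose that $t\in K$ and that $y$ is a selection of $F\circ\gamma$ on a neighborhood of $t$ in $[0,1]$. If $y$ is continuous at $t$ and has at most countably many discontinuities, then $y(t)\in F_j(a)$.*

PROOF: For $j=0$ use the constant loop. Assume the result for $j$, at all points of $A$. Call an open ball $U$ with rational center and radius an *obstacle* if there are $b$ arbitrarily near $a$ with $F_j(b)\cap U=\emptyset$. Every point of $F(a)\setminus F_{j+1}(a)$ lies in an obstacle. If there are no obstacles, the constant loop again works. Otherwise list them as $U_1,U_2,\ldots$, with each appearing infinitely often.

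Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For each $i$ choose $b_i$ with $F_j(b_i)\cap U_i=\emptyset$, and a loop $\gamma_i$ at $b_i$ given by the induction hypothesis. Then
$$s\mapsto a+\chi(s)(b_i-a)+\gamma_i(3s-1)-b_i$$
is a loop at $a$, by convexity. Place an affinely rescaled copy of it on each gap of $K$ of length $3^{-i}$. By taking $b_i$ near $a$, and then $\gamma_i$ near $b_i$, we can make these copies differ from $a$ by less than $\varepsilon2^{-i}$ in the $C^{k+i}$ norm. Together they define a loop $\gamma$ of the required size.

Let $y$ and $t$ be as in the statement, and suppose $y(t)\notin F_{j+1}(a)$. Then $y(t)$ lies in an obstacle $U$, and so does $y(s)$ for all $s$ near $t$. For each $i$, some gap of length $3^{-i}$ lies within $3^{1-i}$ of $t$. Choose a large $i$ with $U_i=U$. The copy of $\gamma_i$ in that gap carries an uncountable copy of $K$, and $y$ is continuous at some point $s$ of it. By induction $y(s)\in F_j(b_i)$. This is impossible, since $y(s)\in U_i$. ∎

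## 3. Penalties and tilted minimizers.

Let $Q:=[-1,1]^n$. Given $\varphi:A\times\mathbb R^n\to(-\infty,+\infty]$, define for $\omega\in Q$
$$V(a,\omega):=\sup_x\{\langle\omega,x\rangle-\varphi(a,x)\},\qquad Y(a,\omega):=\operatorname*{argmin}_x\{\varphi(a,x)-\langle\omega,x\rangle\}.$$
We call $\varphi$ a *continuous-value penalty* if:

- $\varphi$ is definable;
- each $\varphi(a,\cdot)$ is proper and lsc, with effective domain in one fixed ball;
- $V$ is continuous on $A\times Q$.

In that case $V(a,\cdot)$ is convex, $Y(a,\omega)$ is nonempty, and each point of $Y(a,\omega)$ is a subgradient of $V(a,\cdot)$ at $\omega$.

The indicator of an lsc multifunction usually lacks the last of the three properties, because solutions can disappear. The next proposition shows that one can penalize those solutions just enough to restore it.

**PROPOSITION 3.1:** *Let $F$ be definable and lsc on $A$, with nonempty values in a fixed ball, and let $x_0\in F(a_0)$. There is a continuous-value penalty $\varphi$ such that $\operatorname{dom}\varphi(a,\cdot)\subset F(a)$ for every $a$, and $V(a_0,\omega)=\langle\omega,x_0\rangle$.*

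PROOF: Put $E(a):=\operatorname{cl}F(a)$ and $Z(a):=\operatorname{cl}(E(a)\setminus F(a))$. Then $E(a)\setminus Z(a)\subset F(a)$. This set is dense in $E(a)$: if an open box $U$ meets $F(a)$, then $\dim(Z(a)\cap U)<\dim(F(a)\cap U)$ by (D2).

Repeated use of Lemma 2.1 gives compact definable sets
$$A=B_0\supset B_1\supset\cdots\supset B_L=\{a_0\}$$
such that $d_E$ and $d_Z$ are continuous on each $(B_j\setminus B_{j+1})\times\mathbb R^n$. Let $\varphi(a_0,\cdot)$ be the indicator of $\{x_0\}$. Suppose that $\varphi$ has been constructed over $B:=B_{j+1}$. We extend it over $S:=B_j\setminus B$. Note that $E$ is continuous on $S$ in the Hausdorff metric.

By (D4), extend $V$ from $B\times Q$ to a continuous definable function $W$ on $B_j\times Q$, and put
$$\psi(a,x):=\max_{\omega\in Q}\{\langle\omega,x\rangle-W(a,\omega)\}.$$
This function is continuous and definable, and
$$\langle\omega,x\rangle-\psi(a,x)\le W(a,\omega)\ \ (a\in B_j),\qquad \psi(a,x)\le\varphi(a,x)\ \ (a\in B).\tag{3.1}$$

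We also need a barrier that keeps minimizers out of $Z(a)$. For $a\in S$ put $\rho(a):=\operatorname{dist}(a,B)$. Let $\eta(a)$ be the supremum of the numbers $\eta\in(0,1)$ such that every point of $E(a)$ is at distance less than $\rho(a)$ from some $x'\in E(a)$ with $d_Z(a,x')\ge\eta$. Finitely many balls of radius $\rho(a)/3$, centered in $E(a)\setminus Z(a)$, cover $E(a)$. The continuity of $E$, $d_Z$ and $\rho$ therefore shows that $\eta$ has a positive lower bound near each point of $S$. Hence
$$\varepsilon(a):=\inf_{b\in S}\{\tfrac12\rho(b)\eta(b)+|a-b|\}$$
is positive, continuous and definable on $S$. Since $\varepsilon\le\rho\eta/2$, for each $x\in E(a)$ there is $x'\in E(a)$ with
$$|x-x'|<\rho(a),\qquad \varepsilon(a)/d_Z(a,x')\le\rho(a).\tag{3.2}$$

For $a\in S$ define
$$\varphi(a,x):=\begin{cases}\psi(a,x)+\varepsilon(a)/d_Z(a,x)&\text{if }x\in E(a)\setminus Z(a),\\+\infty&\text{otherwise.}\end{cases}$$
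This function is lsc on $S\times\mathbb R^n$. It is continuous relative to its effective domain, which is relatively open in the graph of the continuous multifunction $E$ and is bounded. Thus $V$ is continuous on $S\times Q$; compare [17, Props. 2.10, 3.1 and 3.3].

It remains to let $(b,\omega')\to(a,\omega)$ with $b\in S$ and $a\in B$. Since $\varphi\ge\psi$ over $S$, (3.1) gives
$$V(b,\omega')\le W(b,\omega')\to V(a,\omega).$$
For the opposite inequality take $x\in Y(a,\omega)\subset F(a)$. Lower semicontinuity of $F$ supplies $x_b\in F(b)$ tending to $x$. Let $x_b'$ correspond to $x_b$ as in (3.2). Then $x_b'\to x$, and
$$V(b,\omega')\ge\langle\omega',x_b'\rangle-\psi(b,x_b')-\rho(b)\to\langle\omega,x\rangle-\psi(a,x)\ge V(a,\omega),$$
where the last step uses (3.1). So $V$ is continuous on $B_j\times Q$, and the induction is complete. ∎

For a function $y$ on $[0,1]$, let $\operatorname{Var}y$ be its length, the supremum of $\sum|y(t_l)-y(t_{l-1})|$ over partitions. For a bounded Borel function on $[0,1]^m$ with $m>1$, let $\operatorname{Var}y$ be the total variation of its distributional derivative in the open cube. This is at most the sum, over the coordinate directions, of the integrated lengths along segments in those directions. We write $\|\gamma\|_k$ for the largest supremum norm of a partial derivative of $\gamma$ of order between $1$ and $k$.

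The following lemma is an application of Yomdin's method of piecewise polynomial approximation [18]. Sharp estimates for radicals and roots are in [7] and [13]; a rough estimate is enough here.

**LEMMA 3.2:** *Let $\sigma_\lambda:A\to\mathbb R$ be a definable family with $|\sigma_\lambda(a)-\sigma_\lambda(b)|\le C_0|a-b|^\beta$, where $\beta\in(0,1]$ is rational. If $k\beta>1$, there is a constant $C$ such that*
$$\operatorname{Var}(\sigma_\lambda\circ\gamma)\le C\|\gamma\|_k^\beta$$
*for every $\lambda$ and every $C^k$ path $\gamma:[0,1]\to A$.*

PROOF: Extend $\sigma_\lambda$ to $\mathbb R^N$ by the formula $\min_{a\in A}\{\sigma_\lambda(a)+C_0|a-b|^\beta\}$. This preserves definability and the Hölder bound. Put $M=\|\gamma\|_k$. On each dyadic interval of length $2^{-j}$, let $\gamma_j$ be the Taylor polynomial of $\gamma$ of degree $k-1$ at the left endpoint. Then $|\gamma-\gamma_j|\le M2^{-jk}$. The functions $u_j:=\sigma_\lambda\circ\gamma_j$ converge to $\sigma_\lambda\circ\gamma$, and
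$$|u_{j+1}-u_j|\le2C_0M^\beta2^{-jk\beta}.$$

On each of $2^{j+1}$ intervals, $u_{j+1}-u_j$ belongs to one definable family, indexed by $\lambda$ and two polynomials. By (D3) it has a uniformly bounded number of monotone pieces there. Including the jumps at the endpoints, we get
$$\operatorname{Var}(u_{j+1}-u_j)\le C_1M^\beta2^{j(1-k\beta)}.$$
Similarly $\operatorname{Var}u_0\le C_1M^\beta$, because $|\gamma_0-\gamma(0)|\le2M$. Now sum over $j$. ∎

The points of $Y(a,\omega)$ jump as $a$ moves, so Lemma 3.2 does not apply to them. We apply it to proximal points of $V$ instead, and then count crossings.

**PROPOSITION 3.3:** *Let $\varphi$ be a continuous-value penalty. There are an integer $k$ and constants $C,\beta>0$ with the following property. For each $m$ and each $C^k$ map $\gamma:[0,1]^m\to A$ there is a Borel function $\Lambda:Q\to[0,+\infty]$ such that*
$$\int_Q\Lambda(\omega)\,d\omega\le Cm\|\gamma\|_k^\beta,$$
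*and $\operatorname{Var}y\le\Lambda(\omega)$ for every $\omega\in Q$ and every Borel selection $y$ of $Y(\gamma(\cdot),\omega)$.*

PROOF: By (D5), there are $C_0$ and a rational $\beta\in(0,1/2]$ with
$$|V(a,\omega)-V(b,\omega)|\le C_0|a-b|^{2\beta}.\tag{3.3}$$
Choose $k>1/\beta$, and let $R$ bound the norms of the points in the effective domains. Suppose first that $m=1$.

Fix a coordinate $i$ and write $\omega=(\omega_i,\omega')$. For $z\in\mathbb R$, let $u(a,\omega',z)$ be the unique minimizer on $[-1,1]$ of
$$s\mapsto V(a,(s,\omega'))+\tfrac12(s-z)^2.\tag{3.4}$$
The function $u$ is continuous and definable. Adding the strong convexity inequalities for (3.4) at $a$ and at $b$ gives
$$|u(a,\omega',z)-u(b,\omega',z)|^2\le2C_0|a-b|^{2\beta}.$$
Let $\mathcal N(\omega',z,s)$ be the number of $t\in[0,1]$ with $u(\gamma(t),\omega',z)=s$. This is a Borel function, since the sets $\{\mathcal N\ge l\}$ are $\sigma$-compact. By Banach's indicatrix theorem and Lemma 3.2,
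$$\int\mathcal N(\omega',z,s)\,ds=\operatorname{Var}u(\gamma(\cdot),\omega',z)\le C_1\|\gamma\|_k^\beta,\tag{3.5}$$
uniformly in $(\omega',z)$.

Now let $x\in Y(a,\omega)$ and $c\in\mathbb R$. For $z=\omega_i+c$, the number $x_i-c$ is a subgradient of (3.4) at $s=\omega_i$. Consequently
$$x_i\ge c\ \Rightarrow\ u(a,\omega',\omega_i+c)\le\omega_i,\qquad x_i\le c\ \Rightarrow\ u(a,\omega',\omega_i+c)\ge\omega_i.$$
Take a selection $y$ and a partition $t_0<\cdots<t_L$. If $c$ lies between $y_i(t_{l-1})$ and $y_i(t_l)$, the intermediate value theorem gives a $t\in[t_{l-1},t_l]$ with $u(\gamma(t),\omega',\omega_i+c)=\omega_i$. Each $t$ belongs to at most two intervals of the partition. Integration over $c$ therefore yields
$$\sum_l|y_i(t_l)-y_i(t_{l-1})|\le2\int_{-R}^R\mathcal N(\omega',\omega_i+c,\omega_i)\,dc=:\Lambda_i(\omega).$$
Substituting $z=\omega_i+c$ and using (3.5), we obtain
$$\int_Q\Lambda_i\,d\omega\le2\int_{[-1,1]^{n-1}}\int_{-R-1}^{R+1}\int\mathcal N(\omega',z,s)\,ds\,dz\,d\omega'\le C_2\|\gamma\|_k^\beta.$$
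Take $\Lambda=\sum_i\Lambda_i$.

For $m>1$, apply this construction on each segment parallel to a coordinate axis. The counting functions are jointly Borel in the segment and the other variables. Integrate the resulting bounds over the segments, and sum over the $m$ directions. ∎

Together, Propositions 3.1 and 3.3 give a selection theorem without convexity. An lsc definable multifunction on $A$, with nonempty uniformly bounded values, has selections of bounded variation along every sufficiently smooth map of a cube into $A$. Applied to the set of orderings of the roots of a monic polynomial, this recovers the existence of the parameterizations in [14], though not the finer description of their discontinuities given there.

## 4. Bounded variation in local minimization.

We can now state the main result.

**THEOREM 4.1:** *Let $A$ be compact, convex and definable, let $F$ be any definable multifunction from $A$ to $\mathbb R^n$, and let $x_0\in F(a_0)$. The following are equivalent.*

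*(a) $x_0$ is hereditarily persistent at $a_0$.*

*(b) There are a compact neighborhood $A'$ of $a_0$ in $A$, an integer $k$, constants $C,\beta>0$, and a definable map $y:A'\times Q\to\mathbb R^n$ with $y(a,\omega)\in F(a)$, having these two properties. First,*
$$|y(a,\omega)-x_0|\le C|a-a_0|^\beta/\operatorname{dist}(\omega,\partial Q)\qquad(\omega\in\operatorname{int}Q).\tag{4.1}$$
*Second, for every $m$ and every $C^k$ map $\gamma:[0,1]^m\to A'$, there is a Borel function $\Lambda$ on $Q$ with*
$$\operatorname{Var}y(\gamma(\cdot),\omega)\le\Lambda(\omega),\qquad\int_Q\Lambda\,d\omega\le Cm\|\gamma\|_k^\beta.\tag{4.2}$$

*(c) For every $C^\infty$ path $\gamma:[0,1]\to A$ with $\gamma(0)=a_0$, the multifunction $F\circ\gamma$ has a selection of finite length on some interval $[0,\tau]$, $\tau>0$, that equals $x_0$ at $0$ and is continuous there.*

*(d) The same holds as in (c), with "of finite length" replaced by "with at most countably many discontinuities."*

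PROOF: Assume (a). By Proposition 2.3, the multifunction $F_*(a)\cap\{x\mid|x-x_0|<1\}$ is definable and lsc. Its values are nonempty on the intersection $A'$ of $A$ with a small closed ball about $a_0$. Apply Proposition 3.1 to it on $A'$, and let $y$ be a definable selection of $Y$. Proposition 3.3 gives (4.2).

If $|v|\le\operatorname{dist}(\omega,\partial Q)$, the subgradient inequality, the identity $V(a_0,\cdot)=\langle\cdot,x_0\rangle$, and (3.3) give
$$\langle y(a,\omega)-x_0,v\rangle\le V(a,\omega+v)-V(a,\omega)-\langle x_0,v\rangle\le2C_0|a-a_0|^{2\beta}.$$
As $A'$ is bounded, (4.1) follows. This proves (b).

Given (b), choose $\tau$ with $\gamma([0,\tau])\subset A'$, rescale that interval, and take an interior $\omega$ with $\Lambda(\omega)<\infty$. This proves (c). Clearly (c) implies (d). Finally, assume (d), and apply it to the loop at $a_0$ given by Proposition 2.4 with $j=\dim A$. Taking $t=0$ there, we find $x_0\in F_j(a_0)=F_*(a_0)$. ∎

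The rule $y$ in (b) is chosen before the perturbation is known, and it uses neither past nor future data. Also, (a) is a first-order condition by Proposition 2.3. For semialgebraic problems with rational coefficients and rational $(a_0,x_0)$, the Tarski–Seidenberg algorithm therefore decides (c), although (c) quantifies over all smooth paths.

Now let $G\subset\mathbb R^n$ be open and definable, and let $f:A\times G\to(-\infty,+\infty]$ be definable. Write $\mathcal L(a)$ for the set of local minimizers of $f(a,\cdot)$ at which its value is finite. Then $\mathcal L$ is definable, so Theorem 4.1 applies to it with no further hypothesis on $f$. Robinson's theorem gives a convenient way to establish (a). Recall that $f$ is *epi-upper semicontinuous* (epi-usc) at $x$ as $b\to a$ if
$$\limsup_{b\to a}\ \inf_{x'\in U}f(b,x')\le f(a,x)$$
for each neighborhood $U$ of $x$.

**COROLLARY 4.2:** *Let $A$ and $f$ be as above, with $A$ convex and $f$ lsc on $A\times G$. Suppose that for every $a\in A$, each $x\in\mathcal L(a)$ is a strict local minimizer and $f$ is epi-usc at $x$ as $b\to a$. Then (b) of Theorem 4.1 holds for $F=\mathcal L$ at every point of its graph.*

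PROOF: Let $x\in\mathcal L(a)$. Then $\{x\}$ is the set of minimizers of $f(a,\cdot)$ on the closure of any sufficiently small open ball $U$ about $x$. By [17, Th. 4.3], for $b$ near $a$ the minimum of $f(b,\cdot)$ on $\operatorname{cl}U$ is finite, is attained, and is attained only in $U$. Hence $\mathcal L(b)$ meets $U$. Thus $\mathcal L$ is lsc, and $\mathcal L_*=\mathcal L$. ∎

Two examples show why the theorem takes this form. Both use the $C^\infty$ path
$$\gamma(t)=(t,\ e^{-1/t}\sin(1/t)),\qquad\gamma(0)=0,$$
and the times $t_j=1/(\pi(j+\frac12))$, at which its second coordinate alternates in sign.

**EXAMPLE 4.3:** Let $f(a,x)=x^4/4-a_1x^2/2+a_2x$. Corollary 4.2 applies. However, the global minimizer at $\gamma(t_j)$ is alternately at most $-\sqrt{t_j}$ and at least $\sqrt{t_j}$. So the CLM sets produced by [17, Th. 4.3] have no selection of finite length on any $[0,\tau]$. One must be willing to use other local minimizers.

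The random vector is also necessary. By Proposition 2.4, a rule $y(a)$ having finite length along all smooth paths near $a=0$ would be continuous. For small fixed $a_1>0$, the only local minimizer has the sign of $-a_2$ once $|a_2|>a_1^{3/2}$, whereas $x=0$ is never a local minimizer. Hence no continuous rule exists.

**EXAMPLE 4.4:** Consider the convex quadratic program
$$\text{minimize }\ \tfrac12(x_1+x_2)^2-a_1(x_1+x_2)+a_2x_1\quad\text{subject to }x\ge0.$$
At $a=0$ the solution $x=0$ satisfies linear independence of the active gradients and the second-order sufficient condition, and it is persistent. For $a_1>0$, the only local minimizer is $(0,a_1)$ if $a_2>0$, and is $(a_1-a_2,0)$ if $a_2<0$. Every selection along $\gamma$ thus has length at least a tail of $\sum t_j$, which diverges.

In the notation of Definition 2.2, $\mathcal L_1(a)$ is empty when $a_1>0=a_2$, so $0\in\mathcal L_1(0)\setminus\mathcal L_2(0)$. Persistence alone is not enough, even under the two standard conditions used in [17, Sec. 5].

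The order $k$ in Theorem 4.1 must depend on the problem. The minimizer of $x^{2j}/(2j)-ax$ is $a^{1/(2j-1)}$, which requires $k\ge2j-1$ by [7]. We have not determined the smallest possible $k$ in general.

## 5. How to verify the hypotheses for smooth nonlinear programs.

Consider the problem
$$\text{minimize}_x\ e(p,x)\quad\text{subject to}\quad g(p,x)\le0,\quad h(p,x)=0,\tag{5.1}$$
where $\Phi:=(e,g,h)$ is $C^\infty$ near $(p_0,x_0)\in\mathbb R^m\times\mathbb R^n$, with values in $\mathbb R\times\mathbb R^r\times\mathbb R^q$. No definability is assumed. Let $x_0$ be a local minimizer for $p=p_0$. We translate $(p_0,x_0)$ to the origin and discard the inactive inequalities.

The Mangasarian–Fromovitz condition says that $h_x(0,0)$ is surjective and that some $v$ satisfies $h_x(0,0)v=0$ and $g_x(0,0)v<0$. Example 4.4 shows that something more is needed. Form the matrix
$$M_\Phi:=\begin{bmatrix}e_x&0\\ g_x&\operatorname{diag}g\\ h_x&0\end{bmatrix}.$$
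Let $J_\Phi$ be the ideal generated by the components of $h$ and the minors of $M_\Phi$ of order $1+r+q$. By the Fritz John conditions, these generators vanish at every local minimizer. Write $\mathfrak m$ for the maximal ideal in the ring of $C^\infty$ germs in $x$ at $0$.

**DEFINITION 5.1:** The unperturbed problem has *finite multiplicity* at $x_0$ if $J_{\Phi(0,\cdot)}$ contains $\mathfrak m^\nu$ for some $\nu$.

For analytic data this says that $x_0$ is an isolated complex zero of the generators. Without constraints it says that the Milnor number is finite. It permits a zero Hessian, dependent active gradients, and failure of strict complementarity.

We shall reduce (5.1) to a polynomial problem by Mather's method for versal unfoldings. The tool is the Malgrange preparation theorem [8, Ch. IV], in the following form. *If $J$ is an ideal in the ring of smooth germs in $(w,x)$, and finitely many germs span the quotient by $J+(w)$ over $\mathbb R$, then they generate the quotient by $J$ as a module over the smooth germs in $w$.*

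Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{1+r+q}$ of degree at most $\nu+1$. Let $a_0\in\mathcal P$ be the Taylor polynomial of $\Phi(0,\cdot)$. Each $a\in\mathcal P$ supplies the data of a program of the form (5.1).

**LEMMA 5.2:** *Suppose the unperturbed problem has finite multiplicity at $x_0$.*

*(i) There are smooth germs $a(p)\in\mathcal P$ and $\Psi(p,x)\in\mathbb R^n$, with $a(0)=a_0$ and $\Psi(0,0)=0$, such that $\Psi(p,\cdot)$ is a local diffeomorphism. Near the origin it maps the feasible set of the program $a(p)$ onto that of (5.1), and it preserves objective values on those sets.*

*(ii) In a fixed neighborhood of $0$, every program $a\in\mathcal P$ near $a_0$ has only finitely many local minimizers.*

PROOF: For $b\in\mathcal P$ put
$$H(t,p,b,x):=a_0(x)+b(x)+t(\Phi(p,x)-a_0(x)),$$
and denote its components by $(\tilde e,\tilde g,\tilde h)$. Fix $t_0\in[0,1]$ and work in the ring $\mathcal E$ of smooth germs at $(t_0,0,0,0)$.

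On $p=b=0$, the generators of $J_H$ differ from those of $J_{\Phi(0,\cdot)}$ by germs in the ideal generated by $\mathfrak m^{\nu+1}$. Nakayama's lemma, in the ring of germs in $(t,x)$, shows that the restricted generators generate an ideal containing $\mathfrak m^\nu$. Therefore
$$\mathfrak m^\nu\mathcal E\subset J_H+(p,b)\mathcal E.\tag{5.2}$$
By the preparation theorem, every element of $\mathcal E$ is congruent modulo $J_H$ to a polynomial in $x$ of degree less than $\nu$, with coefficients smooth in $(t,p,b)$.

The components of $H_t=\Phi(p,x)-a_0(x)$ lie in $\mathfrak m^{\nu+1}\mathcal E+(p)\mathcal E$. By (5.2) they lie in $\mathfrak mJ_H+(p,b)\mathcal E$. It follows that $H_t+\eta$ has components in $(x,p,b)J_H$, for some $\mathcal P$-valued germ $\eta(t,p,b)$ that vanishes on $p=b=0$. By Cramer's rule, a minor of $M_H$ of order $1+r+q$ times any vector is a combination of the columns of $M_H$. Thus
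$$H_t+\eta+H_x\xi=(0,(\operatorname{diag}\tilde g)u,0)+T\tilde h\tag{5.3}$$
for smooth vectors $\xi,u$ and a smooth matrix $T$, with $\xi=0$ on the axis $p=0$, $b=0$, $x=0$. A partition of unity in $t$ gives (5.3), with the same vanishing properties, on a neighborhood of the segment $0\le t\le1$ of that axis.

Consider the vector field $\partial_t+\eta\,\partial_b+\xi\,\partial_x$. The segment is an orbit, so nearby orbits run from $t=1$ back to $t=0$. The flow fixes $p$, and its $b$-component does not depend on $x$. The left side of (5.3) is the derivative of $H$ along the flow. Hence $\tilde h$ satisfies a homogeneous linear differential equation, and the set $\tilde h=0$ is invariant. On that set each $\tilde g_i$ keeps its sign and $\tilde e$ is constant.

The backward flow takes $(1,p,0,x)$ to a point $(0,p,b(p),\Xi(p,x))$, where $\Xi(p,\cdot)$ is a local diffeomorphism. Taking $a(p)=a_0+b(p)$ and $\Psi(p,\cdot)=\Xi(p,\cdot)^{-1}$ proves (i).

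For (ii), take $t_0=0$ and restrict to $t=0$, $p=0$. The quotient by $J_{a_0+b}$ is a finitely generated module over the germs in $b$. By the Cayley–Hamilton theorem, each coordinate $x_i$ satisfies a monic polynomial equation modulo this ideal, with coefficients smooth in $b$. These relations hold on a fixed neighborhood. They leave only finitely many common zeros of the generators for each small $b$. ∎

**THEOREM 5.3:** *Let the data of (5.1) be $C^\infty$, and let $x_0$ be a local minimizer for $p=p_0$. Suppose that the unperturbed problem satisfies the Mangasarian–Fromovitz condition and has finite multiplicity at $x_0$. Then there are a cube $P$ centered at $p_0$, constants $C,\beta>0$, and a map $x:P\to\mathbb R^n$ of bounded variation such that, for every $p\in P$, the point $x(p)$ is a strict local minimizer of (5.1) and*
$$|x(p)-x_0|\le C|p-p_0|^\beta.$$
*If $m=1$, the curve $x(\cdot)$ has finite length.*

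PROOF: Let $f(a,x)$ be the objective of the program $a\in\mathcal P$ when $x$ is feasible, and $+\infty$ otherwise. This function is semialgebraic and lsc. Choose a small closed ball $A$ about $a_0$ and a small open ball $G$ about $0$.

The Mangasarian–Fromovitz condition holds for $a_0$ at $0$, and hence for each $a\in A$ at each feasible point of $G$. By [15, Th. 1], the feasible-set multifunction is lsc at those points. So $f$ is epi-usc there, by [17, Prop. 2.10]. By Lemma 5.2(ii), all local minimizers in $G$ are isolated, and therefore strict. By Lemma 5.2(i), $0$ is a local minimizer for $a_0$.

Corollary 4.2 now supplies a rule $y(a,\omega)$ satisfying (4.1) and (4.2). Take $P$ so small that $a(P)\subset A'$, and choose $\omega\in\operatorname{int}Q$ for which $y(a(\cdot),\omega)$ has bounded variation. By (4.1), after shrinking $P$ we may define
$$x(p):=\Psi(p,y(a(p),\omega)).$$
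Lemma 5.2(i) shows that $x(p)$ is a strict local minimizer of (5.1). Since $\Psi$ and $a(\cdot)$ are smooth, the bounds on variation and on distance pass to $x(\cdot)$. ∎

Both hypotheses of Theorem 5.3 concern a finite Taylor polynomial of the unperturbed problem at $x_0$. Once they have been checked, the conclusion holds for every $C^\infty$ perturbation of that problem, with any finite number of parameters.
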